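# Loss-Oblivious Feature Selection for Linear Predictors and Exponential Bounds on Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many features must be kept if they are chosen from the data distribution before the loss is known, and a linear predictor is later fitted on them. Labels are binary and features lie in $[-1,1]$. For every convex $\lambda$-Lipschitz loss, the fitted predictor must be within $\epsilon$ of the best predictor of $\ell_1$ norm at most $B$. If it obeys the same norm constraint, the worst-case answer is $\exp(\Theta(\sqrt{\lambda B/\epsilon}))$. If its weights are unrestricted, the answer is still $\exp((\lambda B/\epsilon)^{1/2-o(1)})$. Both lower bounds hold for smooth margin losses and for arbitrary linear dimension reduction.

## 1 Outline of main results

Let $\mathcal D$ be a finitely supported distribution over $[-1,1]^n\times\{\pm1\}$, and let $L$ be a loss that is convex and $\lambda$-Lipschitz in its first argument. Put $c_L(\mathbf w)=\mathbb E[L(\langle\mathbf w,\mathbf x\rangle,y)]$ and

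$$\mathrm{opt}_L=\min_{\|\mathbf w\|_1\le B}c_L(\mathbf w),\qquad \rho=\frac{\lambda B}{\epsilon}. \tag{1}$$

Shalev-Shwartz and Srebro [SS08] solve Eq. (1) to accuracy $\epsilon$ by greedily selecting $O(\rho^2)$ features; see also [SSZ10]. They remark that the procedure has to know both $\mathcal D$ and $L$.

We ask what it costs to select the features without knowing $L$. A set $S$ is chosen from $\mathcal D$ alone. The loss is then revealed, and a linear predictor supported on $S$ must have loss at most $\mathrm{opt}_L+\epsilon$. We prove the following.

- A set of $\exp(O(\sqrt\rho))$ features always suffices, and the fitted predictor can be required to have $\|\mathbf w\|_1\le B$.
- Under this norm requirement, $\exp(\Omega(\sqrt\rho))$ features are necessary for some $\mathcal D$.
- With no restriction on the weights, $\exp(\rho^{1/2-O(1/\log\log\rho)})$ features are necessary for some $\mathcal D$.

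The lower bounds remain true if we may keep linear combinations of features. The third statement is the main result. Its proof rests on a certificate for the minimum distance of a product code that can be written into a training set.

The closest earlier work is on omniprediction, where one representation serves many losses after *nonlinear* post-processing. The argument of Gopalan et al. [GKR+22] shows that $\rho^2$ features then suffice (see Lemma 7). For matching losses, Hu, Tian and Yang [HTY25] use $O(\epsilon^{-2})$ linear scores, and Bateni et al. [BHH+26] show that a single score with a nonlinear link is enough. The negative result in [HTY25, Lemma 22] rules out one linear predictor as an omnipredictor. Our bounds show that keeping the final predictor linear has an exponential cost, even when it is refitted for each loss. Gupta, Moondra and Singh [GMS25] prove exponential lower bounds for finite portfolios of solutions to many objectives. There one must pick a member of the portfolio, whereas here every linear combination is allowed.

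## 2 Problem Setting

Call a loss *admissible* if $L(\cdot,y)$ is convex and $\lambda$-Lipschitz for both labels $y$.

**Definition 1** *A subspace $V\subseteq\mathbb R^n$ is $\epsilon$-universal for $\mathcal D$ if for every admissible $L$ some $\mathbf w\in V$ satisfies $c_L(\mathbf w)\le\mathrm{opt}_L+\epsilon$. It is properly $\epsilon$-universal if this $\mathbf w$ can always be chosen with $\|\mathbf w\|_1\le B$.*

Keeping a set $S$ of features corresponds to the coordinate subspace $\mathbb R^S$. Replacing $\mathbf x$ by $A\mathbf x$ corresponds to the row space of the matrix $A$. Our upper bound produces a coordinate subspace, and our lower bounds apply to all subspaces. The lower bounds use only losses of the following kind.

**Definition 2** *A smooth margin loss has the form $L(a,y)=\lambda B\,\phi(ya/B)$, where $\phi$ is nonnegative, nonincreasing, convex and $1$-Lipschitz, $\phi'$ is $4$-Lipschitz, and $\phi'(0)<0$.*

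Replacing $L(a,y)$ by $L(Ba,y)/(\lambda B)$ and $\mathbf w$ by $\mathbf w/B$ reduces the problem to $\lambda=B=1$ and $\epsilon=1/\rho$. We use this normalization in all proofs. Constants in asymptotic notation are absolute, and $\mathbf e^v$ denotes a standard basis vector.

Sec. 3 gives the upper bound. Sec. 4 describes a family of hard distributions and proves the lower bound under the norm constraint. Sec. 5 removes the constraint. Standard facts are collected in the appendix.

## 3 A loss-oblivious selection procedure

The procedure in Fig. 1 runs greedy selection for every loss in a net and keeps all the features that were used.

> INPUT: Distribution $\mathcal D$; accuracy $\epsilon$ (with $\lambda=B=1$)
>
> STEP 1: Let $\mathcal N$ be the net of Lemma 4 with $\alpha=\epsilon/4$
>
> STEP 2: For each loss $L'$ with $L'(\cdot,1),L'(\cdot,-1)\in\mathcal N$, run the algorithm of [SS08] with accuracy $\epsilon/2$, obtaining $\mathbf w_{L'}$
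>
> OUTPUT: The union $S$ of the supports of the vectors $\mathbf w_{L'}$

Figure 1: Selecting features before the loss is known.

**Theorem 1** *For every $\mathcal D$ and every $\rho\ge1$ there is a set $S$ of $\exp(O(\sqrt\rho))$ features such that $\mathbb R^S$ is properly $\epsilon$-universal. Moreover, the predictor for each loss can be chosen with $\|\mathbf w\|_0=O(\rho^2)$.*

**Proof** By [SS08, Thm. 2], each $\mathbf w_{L'}$ has $\ell_1$ norm at most $1$, has $O(\rho^2)$ nonzero entries, and satisfies $c_{L'}(\mathbf w_{L'})\le\mathrm{opt}_{L'}+\epsilon/2$. Hence $|S|\le|\mathcal N|^2\,O(\rho^2)=\exp(O(\sqrt\rho))$.

Let $L$ be admissible. Subtracting $L(0,y)$ shifts $c_L$ by a constant, so we may assume $L(0,y)=0$. Some $L'$ in Step 2 is then within $\epsilon/4$ of $L$ on $[-1,1]\times\{\pm1\}$. Thus $|c_L-c_{L'}|\le\epsilon/4$ on the unit $\ell_1$ ball, and

$$c_L(\mathbf w_{L'})\le\mathrm{opt}_{L'}+\tfrac{3\epsilon}4\le\mathrm{opt}_L+\epsilon .$$

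□

## 4 A lower bound for predictors of bounded norm

The next theorem shows that Thm. 1 is tight up to the constant in the exponent.

**Theorem 2** *For all sufficiently large $\rho$ there are $n$ and $\mathcal D$, supported on $O(\sqrt\rho)$ examples, such that every properly $\epsilon$-universal subspace has dimension $\exp(\Omega(\sqrt\rho))$. This holds even if only smooth margin losses are considered, and $\mathrm{opt}_L$ is replaced by $\min_v c_L(B\mathbf e^v)$.*

The features will be indexed by the words of a code $U\subseteq\mathbb F_2^d$. Each word $v$ also gets its own loss, whose derivative is a straight line perturbed at $d$ places according to the bits of $v$. Perturbations of this kind are standard in entropy bounds for convex functions [Bro76], and exponentially many nearly orthogonal vectors are used for a different convex lower bound in [Fel16].

Write $\sigma_b(u)=(-1)^{u_b}$, let $\mathrm{dist}$ denote relative Hamming distance, and put

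$$G(u,v)=\frac1d\sum_{b=1}^d\sigma_b(u)\sigma_b(v)=1-2\,\mathrm{dist}(u,v),\qquad h=\frac1{16d},\qquad t_b=\frac12+4hb .$$

The distribution is given in Fig. 2. The pair $(P,Q)$ and the parameters $\tau,\eta,\theta$ will be needed only in Sec. 5.

> INPUT: A set $U\subseteq\mathbb F_2^d$; a random pair $(P,Q)$ of disjoint subsets of $U$; numbers $\tau\in[0,\frac18]$, $\eta\in[0,1]$, $\theta\in[0,h^2]$
>
> STEP 1: Draw $\mathbf z\in\mathbb R^U$ from one of five types, each with probability $1/5$:
>
> (I) $z_u=t_b+h\sigma_b(u)$, with $b$ uniform in $[d]$
>
> (II) $z_u=1$
>
> (III) $z_u=\frac14\mathbf 1[u\in Q]$, after drawing $(P,Q)$
>
> (IV) $z_u=-(\mu_u+\theta)$, where $\mu_u=\frac1d\sum_b(1-t_b)(t_b+h\sigma_b(u))+\frac18+\frac{1-\tau}4\Pr[u\in Q]$
>
> (V) $z_u=\eta\,\xi_u$, with independent uniform signs $\xi_u$
>
> STEP 2: Draw an independent uniform label $y$ and output $(y\mathbf z,y)$

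Figure 2: The hard distribution.

Each term of the average in $\mu_u$ lies in $[0,1/2]$, so $1/8\le\mu_u+\theta\le1$. Therefore all features lie in $[-1,1]$.

For $v\in U$, put $\kappa_v=-\frac18+\frac hd\sum_bt_b\sigma_b(v)$. Let $\phi_v'$ be constant outside $[-\tau,2]$, and let it interpolate linearly between the points

$$(-\tau,-1),\quad(0,\tau-1),\quad(\tfrac14,\tau-1),\quad\big(t_b+h\sigma_b(v),\ t_b-1-h\sigma_b(v)\big)_{b=1}^d,\quad(1,\kappa_v),\quad(2,0).$$

Define $\phi_v(a)=-\int_a^\infty\phi_v'$. The expected loss under $\phi_v(ya)$ is $c_v(\mathbf w)=\mathbb E[\phi_v(\langle\mathbf w,\mathbf z\rangle)]$.

**Lemma 1** *Each $\phi_v$ defines a smooth margin loss. Moreover, $\phi_v\le3$ on $[-1,1]$, and $\phi_v(a)\ge\frac78\max\{-a,0\}$ for all $a$.*

**Proof** We check that every segment of $\phi_v'$ has slope in $[0,4]$.

- The first two segments have slopes $1$ and $0$. The first is absent when $\tau=0$.
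- The segment ending at the point $b=1$ has run at least $1/4$ and rise in $[0,1]$.
- Between the points $b$ and $b+1$, both run and rise lie in $[2h,6h]$.
- The point $b=d$ has abscissa at most $13/16$ and ordinate in $[-5/16,-3/16]$, while $\kappa_v\in[-3/16,-1/16]$. So the next segment has run at least $3/16$ and rise in $[0,1/4]$.
- The last segment has slope $-\kappa_v\in[0,1]$.

Thus $\phi_v'$ is nondecreasing and $4$-Lipschitz, with values in $[-1,0]$. It vanishes on $[2,\infty)$ and is at most $-7/8$ on $(-\infty,0]$. All the claims follow. □

The following lemma is the basis of both lower bounds. It makes no assumption on the norm of $\mathbf w$.

**Lemma 2** *Let $K(u,v)=h^2G(u,v)+\frac\tau4\Pr[v\in P,\,u\in Q]-\theta$. Then for all $v\in U$ and $\mathbf w\in\mathbb R^U$,*

$$5\big(c_v(\mathbf w)-c_v(\mathbf e^v)\big)\ \ge\ K(v,v)-\sum_{u\in U}w_uK(u,v)-\frac{\tau^2}2-2\eta^2 .$$

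**Proof** The left-hand side is the sum, over the five types, of the conditional expectation of $\phi_v(a)-\phi_v(z_v)$, where $a=\langle\mathbf w,\mathbf z\rangle$.

For type V, Jensen's inequality gives $\mathbb E[\phi_v(a)]\ge\phi_v(0)$, and smoothness gives $\mathbb E[\phi_v(z_v)]\le\phi_v(0)+2\eta^2$. This type contributes at least $-2\eta^2$.

For types I, II and IV, convexity gives

$$\phi_v(a)-\phi_v(z_v)\ge g\,(a-z_v) \tag{2}$$

with $g=\phi_v'(z_v)$. The values of $g$ are $t_b-1-h\sigma_b(v)$, $\kappa_v$ and $-1$, respectively. The last value uses $z_v\le-1/8\le-\tau$.

For type III, put $g=\tau-1-\tau\mathbf 1[v\in P]$. If $v\notin P$, then $g=\phi_v'(z_v)$ and Eq. (2) holds. If $v\in P$, then $z_v=0$ by disjointness, and $g=-1$. The tangent at $-\tau$ gives

$$\phi_v(a)\ge\phi_v(-\tau)-(a+\tau)=\phi_v(0)-a-\frac{\tau^2}2 .$$

So for type III, Eq. (2) holds up to an error of $\tau^2/2$.

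It remains to compute the conditional expectation of $g\,z_u$ for the first four types:

$$\begin{aligned}
\text{(I)}\quad&-\frac1d\sum_b(1-t_b)(t_b+h\sigma_b(u))-\frac hd\sum_bt_b\sigma_b(v)-h^2G(u,v),\\
\text{(II)}\quad&-\frac18+\frac hd\sum_bt_b\sigma_b(v),\\
\text{(III)}\quad&-\frac{1-\tau}4\Pr[u\in Q]-\frac\tau4\Pr[v\in P,\,u\in Q],\\
\text{(IV)}\quad&\ \mu_u+\theta .
\end{aligned}$$

These add up to $-K(u,v)$. Hence the expectations of $g\,(a-z_v)$ add up to $K(v,v)-\sum_uw_uK(u,v)$, which proves the lemma. □

**Proof [of Thm. 2]** Let $s=\lfloor\sqrt{\rho/20}/192\rfloor$ and $d=12s$, so that $\epsilon\le h^2/20$. Let $U$ be the code of Lemma 5. It has $2^s$ words, and $|G(u,v)|\le1/2$ for $u\ne v$. Take $P=Q=\emptyset$ and $\tau=\eta=\theta=0$. The distribution is then supported on at most $2(d+3)$ examples.

If $\|\mathbf w\|_1\le1$, Lemma 2 gives

$$5\big(c_v(\mathbf w)-c_v(\mathbf e^v)\big)\ge h^2\Big(1-w_v-\frac{1-|w_v|}2\Big)\ge\frac{h^2}2(1-w_v).$$

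Therefore $c_v(\mathbf w)\le c_v(\mathbf e^v)+\epsilon$ implies $w_v\ge1/2$. A properly $\epsilon$-universal subspace must contain such a vector for every $v$, and these vectors have $\|\mathbf w\|_2\le1$. By Lemma 6, its dimension is at least $2^s/4$. □

## 5 Removing the norm constraint

The distribution used for Thm. 2 is easy for unrestricted predictors. It has only $O(\sqrt\rho)$ examples, so $O(\sqrt\rho)$ features span all the others. We now show that a different choice of parameters defeats unrestricted predictors too.

**Theorem 3** *For all sufficiently large $\rho$ there are $n$ and $\mathcal D$ such that every $\epsilon$-universal subspace has dimension at least*

$$\exp\big(\rho^{1/2-O(1/\log\log\rho)}\big).$$

*This holds even if only smooth margin losses are considered, and $\mathrm{opt}_L$ is replaced by $\min_vc_L(B\mathbf e^v)$.*

The plan is to make the matrix $K$ of Lemma 2 an exact multiple of the identity, so that no combination of other features can replace feature $v$. The matrix $G$ has rank at most $d$, and the correction must come from the examples of type III. These add to $K$ a nonnegative combination of indicators of rectangles. The total weight of this combination must be small, because Lemma 2 charges $\tau^2/2$ for it.

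The next lemma supplies such a combination for a product code [Eli54]. It proves that $\mathrm{dist}(u,v)\ge\delta$ for $u\ne v$ by writing the slack as a sum of nonnegative terms. Factoring a slack matrix in this way is an idea of Yannakakis [Yan91]. Distance certificates of another kind, based on sums of squares, appear in [JST23].

**Lemma 3** *Let $C\subseteq\mathbb F_2^k$ be a linear code of dimension $s$ and minimum weight at least $k/4$. For $m\ge1$, let $U=C^{\otimes m}$ be the code of dimension $s^m$ consisting of the arrays in $\mathbb F_2^{[k]^m}$ whose axis-parallel lines all belong to $C$. Put $R=3\cdot4^{k^2}$. Then there are $\delta\in[8^{-m},4^{-m}]$ and a random pair $(P,Q)$ of disjoint subsets of $U$ such that*

$$\mathrm{dist}(u,v)-\delta\,\mathbf 1[u\ne v]=R\,\Pr[v\in P,\,u\in Q]\qquad\text{for all }u,v\in U. \tag{3}$$

**Proof** Say that a function $M$ on $U\times U$ has *cost at most $T$* if

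$$M(u,v)=\sum_ja_j\,\mathbf 1[v\in P_j]\,\mathbf 1[u\in Q_j],\qquad a_j\ge0,\qquad\sum_ja_j\le T,$$

for some subsets $P_j,Q_j$ of $U$. Cost is subadditive and positively homogeneous.

For $\omega\in U$ and $0\le\ell\le m$, let $Z_\ell(\omega)$ be the fraction of prefixes $p\in[k]^\ell$ for which the subarray $\omega_{p,\cdot}$ is nonzero. Then $Z_0(u+v)=\mathbf 1[u\ne v]$ and $Z_m(u+v)=\mathrm{dist}(u,v)$. We compare consecutive levels.

Fix $\ell<m$ and $p\in[k]^\ell$, and put $t=k^{m-\ell-1}$. Let $E(\omega)$ be the $k\times t$ matrix whose $i$th row is the subarray $\omega_{p,i,\cdot}$. The map $E$ is linear, and the columns of $E(\omega)$ belong to $C$. For any $\Psi\in\mathbb F_2^{t\times k}$, the columns of the $k\times k$ matrix $E(\omega)\Psi$ also belong to $C$. For a $k\times k$ matrix $W$ with columns in $C$, define

$$f(W)=\frac{\#\{\text{nonzero rows of }W\}}k-\frac14\,\mathbf 1[\operatorname{tr}W=1],$$

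where the trace is computed in $\mathbb F_2$. If $\operatorname{tr}W=1$, then some column of $W$ is nonzero, and so at least $k/4$ rows are nonzero. Hence $f(W)\in[0,1]$.

Fixing the two matrices $E(u)\Psi$ and $E(v)\Psi$ partitions $U\times U$ into at most $4^{k^2}$ rectangles. The function $(u,v)\mapsto f(E(u+v)\Psi)$ is constant on each of them, so it has cost at most $4^{k^2}$.

Now choose $\Psi$ uniformly at random, and write $E=E(u+v)$. A nonzero row of $E$ gives a uniformly distributed row of $E\Psi$. If $E\ne0$, then $\operatorname{tr}(E\Psi)$ is a nonzero linear form in the entries of $\Psi$, and so is a uniform bit. Therefore

$$\mathbb E_\Psi[f(E\Psi)]=(1-2^{-k})\,\frac{\#\{\text{nonzero rows of }E\}}k-\frac18\,\mathbf 1[E\ne0].$$

Average over $p$ and divide by $1-2^{-k}$. With $\gamma=1/(8(1-2^{-k}))\in[1/8,1/4]$, we obtain that $(Z_{\ell+1}-\gamma Z_\ell)(u+v)$ has cost at most $2\cdot4^{k^2}$. Since

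$$Z_m-\gamma^mZ_0=\sum_{\ell=0}^{m-1}\gamma^{m-1-\ell}\,(Z_{\ell+1}-\gamma Z_\ell),$$

the left-hand side of Eq. (3), with $\delta=\gamma^m$, has cost at most $\frac43\cdot2\cdot4^{k^2}\le R$.

This function vanishes when $u=v$, so in its representation $P_j\cap Q_j=\emptyset$ whenever $a_j>0$. Let $(P,Q)$ equal $(P_j,Q_j)$ with probability $a_j/R$, and $(\emptyset,\emptyset)$ with the remaining probability. □

Note that $R$ does not depend on $m$, while the length of the code grows exponentially in $m$. This is what keeps $\tau$ small in the following proof.

**Proof [of Thm. 3]** Let $s=\lfloor(\ln\rho)^{1/3}\rfloor$ and $k=12s$, and let $m$ be the largest integer with $2560\,(8k^2)^m\le\rho$. Then $m=\Theta(\ln\rho/\ln\ln\rho)$, so $m>k^2$ for large $\rho$. Apply Lemma 3 to the code of Lemma 5. The resulting code $U$ has length $d=k^m$ and $n=2^{s^m}$ words. Since $8k^2=1152s^2$, the maximality of $m$ gives

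$$s^m>\frac{\sqrt{\rho/2560}}{s\cdot1152^{(m+1)/2}}=\rho^{1/2-O(1/\log\log\rho)} . \tag{4}$$

We also have

$$\epsilon\le\frac{\delta h^2}{10}\qquad\text{and}\qquad128\,h^2R^2\le\delta . \tag{5}$$

The first inequality follows from $\delta d^{-2}\ge(8k^2)^{-m}$. The second is equivalent to $R^2\le2\delta d^2$, and it holds because

$$2\delta d^2\ge2(k^2/8)^m\ge2\cdot18^{k^2+1}\ge9\cdot16^{k^2}=R^2 .$$

Use the distribution of Fig. 2 with the pair $(P,Q)$ of Lemma 3 and with

$$\tau=8h^2R,\qquad\theta=(1-2\delta)h^2,\qquad\eta=\sqrt\epsilon .$$

By Eq. (5), $\tau\le h\le1/8$, so these values are allowed. By Eq. (3),

$$K(u,v)=h^2\big(1-2\,\mathrm{dist}(u,v)\big)+2h^2\big(\mathrm{dist}(u,v)-\delta\mathbf 1[u\ne v]\big)-(1-2\delta)h^2=2\delta h^2\,\mathbf 1[u=v].$$

Eq. (5) also gives $\tau^2/2\le\delta h^2/4$ and $2\eta^2\le\delta h^2/4$. Hence Lemma 2 yields, for every $\mathbf w\in\mathbb R^U$,

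$$5\big(c_v(\mathbf w)-c_v(\mathbf e^v)\big)\ge2\delta h^2(1-w_v)-\frac{\delta h^2}2 . \tag{6}$$

Suppose that $c_v(\mathbf w)\le c_v(\mathbf e^v)+\epsilon$. Since $5\epsilon\le\delta h^2/2$, Eq. (6) implies $w_v\ge1/2$. In particular, a universal set of features must contain all $n$ of them.

To handle general subspaces we also bound $\|\mathbf w\|_2$. By Lemma 1, $c_v(\mathbf w)\le3+\epsilon\le4$. The loss is nonnegative, so we may bound $c_v(\mathbf w)$ from below using type V alone. Lemma 1 and Khintchine's inequality $\mathbb E|\langle\mathbf w,\boldsymbol\xi\rangle|\ge\|\mathbf w\|_2/\sqrt3$ give

$$c_v(\mathbf w)\ge\frac15\cdot\frac78\cdot\frac\eta2\;\mathbb E|\langle\mathbf w,\boldsymbol\xi\rangle|\ge\frac{\eta\,\|\mathbf w\|_2}{20}.$$

Thus $\|\mathbf w\|_2\le80\sqrt\rho$. An $\epsilon$-universal subspace contains such a vector for every $v$. By Lemma 6, its dimension is at least $2^{s^m}/(25600\rho)$, and Eq. (4) completes the proof. □

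Thms. 2 and 3 remain true if the fitted predictor has a free intercept $a_0$. Indeed, $y$ is a uniform sign independent of $\mathbf z$, so Jensen's inequality gives $\mathbb E[\phi_v(\langle\mathbf w,\mathbf z\rangle+ya_0)]\ge c_v(\mathbf w)$.

Together, Thms. 1 and 3 determine the exponent $1/2$ for unrestricted predictors. We do not know whether the term $O(1/\log\log\rho)$ can be removed. It arises because each of the $m$ levels of the product code loses a constant factor in rate and in distance.

## A Technical Lemmas

None of the statements in this appendix is new. The first is the one-dimensional case of the entropy bound in [Bro76]. We use that a convex $1$-Lipschitz function on $[-1,1]$ extends to such a function on $\mathbb R$.

**Lemma 4** *For each $\alpha\in(0,1]$ there is a set $\mathcal N$ of $\exp(O(\alpha^{-1/2}))$ convex $1$-Lipschitz functions on $\mathbb R$ with the following property. Every convex $1$-Lipschitz $\phi$ with $\phi(0)=0$ is within $\alpha$ of some member of $\mathcal N$, uniformly on $[-1,1]$.*

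The next lemma is a form of the Gilbert–Varshamov bound.

**Lemma 5** *For every $s\ge1$ there is a linear code in $\mathbb F_2^{12s}$ of dimension $s$ whose nonzero words all have weight in $[3s,9s]$.*

**Proof** Choose a linear map $\mathbb F_2^s\to\mathbb F_2^{12s}$ uniformly at random. By Hoeffding's inequality, the image of a fixed nonzero vector has weight outside $[3s,9s]$ with probability at most $2e^{-3s/2}$. Since $2^s\cdot2e^{-3s/2}<1$, some map has no such image. That map is injective, and its range is the required code. □

We pass from coordinates to subspaces by a trace bound.

**Lemma 6** *Let $V\subseteq\mathbb R^n$ be a subspace. Suppose that for each $v\in[n]$ it contains a vector $\mathbf w$ with $w_v\ge1/2$ and $\|\mathbf w\|_2\le H$. Then $\dim V\ge n/(4H^2)$.*

**Proof** Let $\Pi$ be the orthogonal projection onto $V$. For each $v$ we have $1/2\le\langle\mathbf w,\Pi\mathbf e^v\rangle\le H\|\Pi\mathbf e^v\|_2$. The claim follows from $\dim V=\sum_v\|\Pi\mathbf e^v\|_2^2$. □

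The last lemma restates the covariance argument of [GKR+22] in our setting. It is used only for the comparison in Sec. 1.

**Lemma 7** *For every $\mathcal D$ there is a set $S$ of at most $\rho^2$ features such that, for every admissible $L$, some function $F$ satisfies $\mathbb E[L(F(\mathbf x_S),y)]\le\mathrm{opt}_L+\epsilon$.*

**Proof** Start with $S=\emptyset$, and write $p_S=\mathbb E[y\mid\mathbf x_S]$. As long as some $j$ has $\mathbb E|\mathrm{Cov}(x_j,y\mid\mathbf x_S)|>\epsilon$, add $j$ to $S$. This covariance equals $\mathbb E[x_j(p_{S\cup\{j\}}-p_S)\mid\mathbf x_S]$. By Cauchy–Schwarz, each step therefore increases $\mathbb E[p_S^2]\in[0,1]$ by more than $\epsilon^2$. Hence the final set has $|S|\le\rho^2$.

Let $\mathbf w$ attain $\mathrm{opt}_L$, and put $a=\langle\mathbf w,\mathbf x\rangle$ and $F=\mathbb E[a\mid\mathbf x_S]$. Jensen's inequality and the Lipschitz property give

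$$\mathbb E[L(F,y)]-\mathrm{opt}_L\le\mathbb E\big|\mathbb E[a\mid\mathbf x_S,y]-F\big|=\mathbb E|\mathrm{Cov}(a,y\mid\mathbf x_S)|\le\|\mathbf w\|_1\,\epsilon\le\epsilon ,$$

where the equality uses $y\in\{\pm1\}$. □
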